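# Bounded Recall with Sharp Regret and Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learners for the experts problem whose decisions depend only on the last $M$ reward vectors. Schneider and Vodrahalli (2024) showed that the optimal per-round regret with $d$ actions has order $\sqrt{(\log d)/M}$. Their stationary algorithm attains this order by storing the whole window and averaging $M$ restarted learners. We strengthen this theorem in two ways. First, the optimal long-run regret is exactly $2^{-M-1}\binom{M}{\lfloor M/2\rfloor}$ for two actions, and is $(1+o(1))\sqrt{(\ln d)/(2M)}$ when $d\to\infty$ and $\ln d=o(M)$. Second, the window need not be stored. We construct a deterministic stationary learner that attains both leading constants with $O(d\log^2M)$ bits of state, and this state is itself a function of the last $M$ rewards. We complement this with an $\Omega(d\log M)$ memory lower bound. Finally, we raise the regret lower bound for mean-based learners from $1/18$ to the optimal constant $1-1/d$.

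## 1 Introduction

A bounded-recall learner must act as though nothing happened more than $M$ rounds ago. It is *stationary* if it applies the same rule in every round, and so has no clock. Stationary learners model systems, such as those subject to a data retention limit, that must behave identically whenever their recent data are identical.

Schneider and Vodrahalli (2024) proved that stationarity costs nothing in the order of the regret. Their algorithm, AverageRestart, launches a no-regret learner in every round and averages the $M$ most recent copies. It keeps $Md$ numbers in memory and evaluates $M$ learners per round. They left the computational limits of stationary learning as an open question.

The obvious way to save resources is to launch copies less often, say once every $M/100$ rounds. This needs a clock. A stationary learner can take its restart times only from the rewards, which an adversary controls. Moreover, a learner that does not store a reward must still remove its influence exactly within $M$ rounds.

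We show that both obstacles can be overcome, with no loss even in the leading constant.

- **Sharp regret (Section 3).** We determine the optimal long-run regret exactly for $d=2$ and every $M$, and asymptotically for large $d$. In both cases, access to a clock does not improve the answer.

- **Mean-based learners (Section 4).** Running a mean-based algorithm such as Hedge on the window gives worst-case regret $1-1/d\pm o(1)$. This is also the guarantee of playing uniformly at random. The previous lower bound was $1/18-o(1)$.

- **Small memory (Section 5).** Our main result turns any algorithm with per-round regret $R$ at horizon $M$ into a stationary bounded-recall learner with long-run regret at most $(1+o(1))R+2/M$ and $O(d\log^2M)$ bits of state. With Hedge, a round takes $d\operatorname{polylog}(dM)$ arithmetic operations. The memory is optimal for deterministic learners up to one factor of $\log M$.

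The construction cuts time into blocks, using only recent rewards, and records the length and total reward of each block. When neighboring records differ, the difference lets us break symmetry and merge blocks. When they agree, we store one record and a multiplicity. After $O(\log M)$ levels of merging, the window is described by $O(\log M)$ records. These suffice to simulate a restart at every remaining cut.

**Related work.** The closest work is Schneider and Vodrahalli (2024), to whom the model and the idea of averaging restarts are due. Earlier, Lehrer and Solan (2003) obtained almost no regret with bounded recall in repeated games, where players also recall their own actions. Zapechelnyuk (2008) showed that better-reply dynamics can fail with bounded recall. Our regret lower bound uses cycles longer than the opponent's recall, a familiar device in that literature (see Lehrer, 1988). The corresponding constants for perfect recall are due to Cover (1965) and Cesa-Bianchi et al. (1997).

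Our cuts adapt *locally consistent parsing* from string algorithms (Sahinalp and Vishkin, 1994; Mehlhorn, Sundar and Uhrig, 1997). That technique combines run-length encoding with the deterministic coin tossing of Cole and Vishkin (1986). Level-dependent length thresholds also appear in this literature; see Kempa and Kociumaka (2022). The version developed here needs no lookahead, compares blocks only by their lengths and sums, and has a state that forgets exactly.

Standard sliding-window sketches (Datar et al., 2002; Ben Basat et al., 2016) do not forget exactly, because their bucket boundaries depend on a clock or on expired items. Our requirement is a form of history independence (Naor and Teague, 2001). Braverman et al. (2026) study small-memory learners whose *regret* is measured on a sliding window, without requiring bounded recall. Woodruff, Zhang and Zhou (2023) prove memory lower bounds for deterministic expert algorithms with binary losses. Section 5.3 gives a short counterpart for real rewards.

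## 2 Model and Preliminaries

In each round $t=1,\dots,T$, the learner plays a distribution $x_t$ over $d\ge2$ actions and then observes $r_t\in[0,1]^d$. We set $r_t=0$ for all other integers $t$. The per-round regret is

$$\mathsf{Reg}(\mathcal A;\mathbf r)=\frac1T\Big(\max_i\sum_{t=1}^T r_{t,i}-\sum_{t=1}^T\langle x_t,r_t\rangle\Big).$$

Intervals of time contain only integers, $\log$ has base two, and $\log^*$ is the iterated logarithm.

**Definition 2.1 (Bounded recall).** An algorithm is *$M$-bounded-recall* if $x_t=f_t(r_{t-M},\dots,r_{t-1})$ for fixed functions $f_t$. It is *stationary* if all the $f_t$ coincide. The optimal long-run regret is

$$\rho(M,d)=\inf_{\mathcal A}\ \limsup_{T\to\infty}\ \sup_{\mathbf r}\ \mathsf{Reg}(\mathcal A;\mathbf r),$$

where $\mathcal A$ ranges over all $M$-bounded-recall algorithms, stationary or not.

**Definition 2.2 (Bounded recall and memory).** An *$(M,S)$-learner* has a state $s_t\in\{0,1\}^S$ such that:

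1. $s_t$ is a fixed function of $(s_{t-1},r_t)$;
2. $s_t$ is also a fixed function of $(r_{t-M+1},\dots,r_t)$;
3. $x_{t+1}$ is a fixed function of $s_t$.

None of these functions may depend on $t$.

Such a learner is deterministic, stationary and $M$-bounded-recall. It sees each reward once, and is not shown a reward again when it expires.

### 2.1 Sum-based learners

For $a\le t$, the *label* of the interval $(a,t]$ is

$$\Lambda(a,t)=\Big(t-a,\ \sum_{a<s\le t}r_s\Big).$$

Labels add when intervals are concatenated. An algorithm for horizon $N$ is *sum-based* if it plays $x_{t+1}=g(\Lambda(0,t))$ for some function $g$.

One example is Hedge, $g(m,y)=\operatorname{softmax}(\eta y)$. With $\eta=\sqrt{8(\ln d)/N}$, its total regret is at most $\sqrt{(N/2)\ln d}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

Every achievable worst-case regret bound is achieved by a sum-based algorithm. Indeed, put

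$$Q_N(y)=\max_i y_i,\qquad Q_m(y)=\min_x\max_r\,\big[Q_{m+1}(y+r)-\langle x,r\rangle\big].$$

By backward induction, $Q_0(0)$ is the minimax total regret, and it is attained by letting $g(m,y)$ be a minimizer.

A bound on total regret at horizon $N$ also holds on shorter sequences, since we may append zero rewards.

## 3 Sharp benchmarks for bounded recall

The lower bound of Schneider and Vodrahalli separates copies of a hard instance by $M$ rounds of zeros, which loses a factor of two. A period of $M+1$ makes the padding unnecessary.

**Theorem 3.1 (Lower bound).** *Let $Z_1,\dots,Z_{M+1}\in[0,1]^d$ be i.i.d. vectors whose coordinates all have mean $\mu$, and let $\Gamma=\mathbb E\max_i\sum_s(Z_{s,i}-\mu)$. For every $M$-bounded-recall algorithm $\mathcal A$ and every $T$,*

$$\sup_{\mathbf r}\mathsf{Reg}(\mathcal A;\mathbf r)\ge\Big\lfloor\frac{T}{M+1}\Big\rfloor\frac{\Gamma}{T}.$$

*Proof.* Repeat the sequence $Z_1,\dots,Z_{M+1}$ exactly $p=\lfloor T/(M+1)\rfloor$ times, and fill the remaining rounds with zeros. During the repetitions, $r_t$ is independent of the preceding $M$ rewards. The learner therefore earns $\mu$ per round in expectation. The best action earns $p\max_i\sum_s Z_{s,i}$, so the expected total regret is $p\Gamma$. ∎

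For the upper bound we extend the averaging argument to irregular restart times. Section 5 needs this generality.

Let $C\subseteq\mathbb Z$ be unbounded in both directions. Write $\lfloor t\rfloor_C$ for its largest element at most $t$, and $\lceil t\rceil_C$ for its smallest element at least $t$. Given a sum-based algorithm $g$ and an integer $n\ge1$, consider the rule

$$x_{t+1}=\frac1n\sum_{u\in(c-n,\,c]}g\big(\Lambda(\lceil u\rceil_C,t)\big),\qquad c=\lfloor t\rfloor_C.\tag{1}$$

**Lemma 3.2.** *Suppose that $g$ has total regret at most $V$ at horizon $N$, that consecutive elements of $C$ are at most $G$ apart, and that $n+G-1\le N$. Then (1) has total regret at most $(T+N-1)V/n$. The set $C$ may depend on the rewards.*

*Proof.* Fix the rewards and $C$. For each $u\in\mathbb Z$, let

$$J_u=\big[\lceil u\rceil_C,\ \lceil u+n\rceil_C\big)\subseteq[u,u+N-1].$$

Run a fresh copy of $g$ on the rounds $t+1$ with $t\in J_u$.

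We have $\lceil u\rceil_C\le t$ if and only if $u\le\lfloor t\rfloor_C$. Hence $t\in J_u$ if and only if $u\in(c-n,c]$. Exactly $n$ copies are therefore active in each round, and (1) is their average.

Against a fixed action, the total regret of (1) is $1/n$ times the sum of the copies' regrets. Each copy contributes at most $V$. It contributes zero unless $J_u$ meets $[0,T-1]$, which requires $1-N\le u\le T-1$. ∎

**Theorem 3.3.** *For every $M\ge 1$,*

$$\rho(M,2)=2^{-M-1}\binom{M}{\lfloor M/2\rfloor},$$

*which is asymptotic to $1/\sqrt{2\pi M}$. If $d\to\infty$ and $\ln d=o(M)$, then*

$$\rho(M,d)=(1+o(1))\sqrt{\frac{\ln d}{2M}}.$$

*In both cases the upper bound is attained by a stationary algorithm.*

*Proof.* Let $N=M+1$, and let $B_N$ be a sum of $N$ independent uniform signs. With $C=\mathbb Z$ and $n=N$, rule (1) is stationary and $M$-bounded-recall. Lemma 3.2 gives $\rho(M,d)\le V/N$, and Theorem 3.1 gives $\rho(M,d)\ge\Gamma/N$.

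For $d=2$, take $Z_s$ uniform on $\{(1,0),(0,1)\}$, so that $\Gamma=\mathbb E|B_N|/2$. Cover's algorithm has $V=\mathbb E|B_N|/2$, so the two bounds agree. Appendix A.1 recalls this algorithm and the identity $\mathbb E|B_N|=N2^{-M}\binom{M}{\lfloor M/2\rfloor}$.

For large $d$, Hedge gives the upper bound. For the lower bound, take $Z_s$ uniform on $\{0,1\}^d$. Then $2\Gamma$ is the expected maximum of $d$ independent copies of $B_N$.

The moderate deviation principle (Dembo and Zeitouni, 1998, Theorem 3.7.1) gives

$$\Pr[B_N\ge z\sqrt N]=e^{-(1+o(1))z^2/2}\quad\text{when }z\to\infty\text{ and }z=o(\sqrt N).$$

Fix $\epsilon\in(0,1)$ and take $z=(1-\epsilon)\sqrt{2\ln d}$. This probability is $d^{-(1-\epsilon)^2+o(1)}$, so the maximum is at least $z\sqrt N$ with probability $1-o(1)$. The negative part of the maximum has expectation at most $\mathbb E|B_N|\le\sqrt N$. Thus $2\Gamma\ge(1-\epsilon-o(1))\sqrt{2N\ln d}$. Letting $\epsilon\to0$ completes the proof. ∎

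## 4 Mean-based algorithms guarantee no more than uniform play

Let $W_{t,i}=\sum_{s=t-M}^{t-1}r_{s,i}$. A learner is *$\gamma$-mean-based on its window* if $W_{t,i}-W_{t,j}>\gamma M$ implies $x_{t,j}<\gamma$. This is the condition of Braverman et al. (2018), applied to the last $M$ rounds. The class studied by Schneider and Vodrahalli has $\gamma=o(1)$.

**Theorem 4.1.** *If $\mathcal A$ is $\gamma$-mean-based on its window and $T\ge M$, then*

$$1-\frac1d-2d\gamma-\frac{d^2}{M}-\frac MT\ \le\ \sup_{\mathbf r}\mathsf{Reg}(\mathcal A;\mathbf r)\ \le\ 1-\frac1d+3\gamma+\frac2M.$$

The lower bound uses a period slightly longer than the window. The action that looks best is then the one about to fail.

*Proof.* **Lower bound.** Let $q=\lfloor(1+\gamma)M/d\rfloor+1$ and $h=dq-M$, so that $\gamma M<h\le\gamma M+d$. Divide time into phases of length $q$ and assign them cyclically to the actions. During a phase assigned to $j$, action $j$ pays $0$ and every other action pays $1$. The best action earns at least $(1-1/d)T$.

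Suppose $t>M$ and the rounds $t,\dots,t+h-1$ of this periodic pattern lie in one phase, assigned to $j$. The interval $[t-M,t+h-1]$ is a full period, on which all actions earn the same amount. Hence $W_{t,j}-W_{t,i}=h>\gamma M$ for all $i\ne j$, and the learner earns at most $d\gamma$ in round $t$.

The other rounds form a fraction at most $M/T+h/q\le M/T+d\gamma+d^2/M$ of the horizon. The lower bound follows.

**Upper bound.** Fix an instance and write $\ell_{t,i}=1-r_{t,i}$. Let $i^*$ be a best action, with total loss $\lambda T$. Fix $j\ne i^*$, and call a round $t\in[1,T]$ *close* if $W_{t,i^*}-W_{t,j}\le\gamma M$. In all other rounds, $x_{t,j}<\gamma$.

Repeatedly choose the latest uncovered close round $t$, and cover $[t-M,t]\cap[1,T]$. This covers all close rounds with at most $2T/M$ disjoint intervals. On each interval, the loss of $j$ exceeds that of $i^*$ by at most $\gamma M+1$. Therefore

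$$\frac1T\sum_{t=1}^T x_{t,j}\ell_{t,j}\le\lambda+3\gamma+\frac2M.$$

The learner's loss on $i^*$ is at most $\lambda T$. Summing over $j\ne i^*$ thus gives $\mathsf{Reg}\le(d-1)(\lambda+3\gamma+2/M)$. We also have $\mathsf{Reg}\le1-\lambda$. Add $d-1$ times the second inequality to the first, and divide by $d$. ∎

## 5 Stationary Algorithms with Small Memory

We now state the main result.

**Theorem 5.1.** *Let $M$ exceed a suitable absolute constant, and let $2\le d\le2^M$. Suppose some algorithm has per-round regret at most $R(M,d)$ on all instances of length $M$. Then there is an $(M,S)$-learner $\mathcal A$ with $S=O(d\log^2M)$ such that, for all $T$ and $\mathbf r$,*

$$\mathsf{Reg}(\mathcal A;\mathbf r)\le\Big(1+\frac MT\Big)\Big(1+O\Big(\frac{\log^*M}{\log M}\Big)\Big)R(M,d)+\frac2M.$$

*Its state can be updated in $d\operatorname{polylog}M$ time. For Hedge, with $R(M,d)=\sqrt{(\ln d)/(2M)}$, its output can be computed from the state with $d\operatorname{polylog}(dM)$ real arithmetic operations, comparisons and exponentials.*

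The factor $1+M/T$ is a boundary effect that also appears in the analysis of AverageRestart. Combining Theorem 5.1 with Cover's algorithm, Hedge and Theorem 3.3 gives the following.

**Corollary 5.2.** *Suppose $d=2$ and $M\to\infty$, or $d\to\infty$ and $\ln d=o(M)$. Then an $(M,O(d\log^2M))$-learner attains long-run regret $(1+o(1))\rho(M,d)$.*

For the construction, we round all rewards down to multiples of $1/M$. This costs at most $1/M$ in per-round regret. A label of length at most $M$ can then be encoded injectively in

$$b=(d+1)\lceil\log(M^2+1)\rceil$$

bits. We identify labels with their encodings.

### 5.1 Choosing restarts without a clock

For distinct nonnegative integers $a$ and $a'$, let $j$ be the lowest bit position at which they differ, counting from zero. Define

$$\kappa(a,a')=2j+\operatorname{bit}_j(a').$$

If $a\ne a'$ and $a'\ne a''$, then

$$\kappa(a,a')\ne\kappa(a',a'').\tag{2}$$

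Indeed, equality would make $a'$ and $a''$ agree at a position where they differ. This observation yields the following standard lemma.

**Lemma 5.3 (Cole and Vishkin, 1986).** *There are an integer $H=O(\log^*b)$ with $H\ge10$ and a Boolean function $\phi$ with the following property. Let $a_1,a_2,\dots\in\{0,\dots,2b-1\}$ have distinct adjacent terms. Then the bits*

$$\beta_j=\phi(a_{j-H+1},\dots,a_j),\qquad j\ge H,$$

*contain neither two consecutive ones nor ten consecutive zeros.*

*Proof.* Replace every $a_j$ that has a predecessor by $\kappa(a_{j-1},a_j)$, and discard the first term. By (2), adjacent terms remain distinct. Values below $B$ become values below $2\lceil\log B\rceil$. After $h=O(\log^*b)$ repetitions, where we take $h\ge7$, all values lie in $\{0,\dots,5\}$.

Set $\beta_j=1$ if the resulting term $j-1$ exceeds both its neighbors. This depends on the last $H=h+3$ original terms. Two such peaks cannot be adjacent. A sequence with no interior peak strictly decreases and then strictly increases, so it has at most eleven terms. Ten consecutive zeros would require twelve. ∎

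Let $L_k=(3/2)^k$, and let $K$ be the largest integer with $L_K\le M/\log M$. Put

$$n=M-\lceil27HL_K\rceil.$$

Since $d\le2^M$, we have $H=O(\log^*M)$. For $M$ large enough, it follows that $n\ge M/2$ and

$$M/n=1+O(\log^*M/\log M).\tag{3}$$

We define sets of *cuts* $\mathbb Z=C_0\supseteq C_1\supseteq\dots\supseteq C_K$. Given $C_k$ and $c\in C_k$, let $c^-$ be the preceding cut and let $\sigma_k(c)=\Lambda(c^-,c)$.

- A cut $c$ is a **change** if $\sigma_k(c)\ne\sigma_k(c^-)$. Its **tag** is $\kappa(\sigma_k(c^-),\sigma_k(c))$. Let $D_k$ be the set of changes. Labels are constant from one change until just before the next, so successive changes have distinct tags by (2).

- A **chain** is a maximal sequence of successive changes whose gaps are at most $L_k$. Its first member is its **head**.

- The $j$th member of a chain is **elected** if $j\ge H$ and $\beta_j=1$, where Lemma 5.3 is applied to the tags of the chain.

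- A cut $c$ is **calm** if $[c-L_k,c)$ contains no change. In particular, a change is calm exactly when it is a head.

The next level is

$$C_{k+1}=\{c\in C_k:\ c\text{ is calm or elected}\}.$$

By induction, every $t\le0$ is a calm cut at every level and is not a change. Every chain therefore has a head. Part (a) of the next lemma shows, level by level, that all labels have length at most $M$, as their encoding requires.

**Lemma 5.4.** *For every reward sequence and every $0\le k\le K$:*

*(a) The set $C_k$ is unbounded in both directions, and its gaps are at most $4HL_k$.*

*(b) Whether $t\in C_k$ is determined by the rewards in $(t-18HL_k,t]$, through a rule that does not depend on $t$.*

*(c) Every finite interval $I$ satisfies $|D_k\cap I|\le18|I|/L_k+13$.*

*Proof.* All three claims are immediate for $k=0$. Assume them at level $k$.

**(a)** Any $H+9$ successive members of a chain include an elected one, since the last ten have index at least $H$.

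Let $a\in C_{k+1}$. Suppose that $c\in C_k$, that $c>a$, and that $(a,c]$ contains no element of $C_{k+1}$. Then $c$ is not calm, so the latest change before $c$ lies within distance $L_k$. If that change is after $a$, it is not calm either, and we step back again. Continue until reaching a point at or before $a$.

The changes visited in $(a,c)$ are successive unelected members of one chain, so there are at most $H+8$ of them. Hence

$$c-a\le(H+9)L_k\le2HL_k.$$

Now let $c$ be the first element of $C_k$ greater than $a+2HL_k$. By what we just proved, $(a,c]$ must meet $C_{k+1}$. By induction, $c-a\le6HL_k=4HL_{k+1}$.

**(b)** Whether $t$ is a calm or elected cut is determined by whether $t\in C_k$ and by the positions and tags of the changes in $[t-HL_k,t]$. Recognizing a change and its tag requires its two preceding cuts. By (a), it is enough to know the rewards and the cuts of $C_k$ in $[t-9HL_k,t]$. By induction, these are determined by the rewards in

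$$(t-27HL_k,t]=(t-18HL_{k+1},t].$$

No step uses the value of $t$.

**(c)** Suppose a cut $c\in C_k$ is not a change, and that $c$, $c^-$ and $c^{--}$ are all calm. Then all three survive to level $k+1$. The labels of $c$ and $c^-$ are unaltered and equal, so $c\notin D_{k+1}$.

Every element of $D_{k+1}$ therefore has one of the following types at level $k$:

1. an elected change;
2. a head;
3. a calm cut whose predecessor is not calm;
4. the successor of a cut of type 3.

No two successive changes are both elected. Within a chain this follows from Lemma 5.3, and across chains it holds because heads are not elected. So $I$ contains at most $(|D_k\cap I|+1)/2$ cuts of type 1.

Heads are more than $L_k$ apart, so their number $h$ in $I$ is at most $|I|/L_k+1$.

Let $c_1<c_2$ have type 3. Since $c_1$ is calm and $c_2^-$ is not, there is a change in $[c_1,c_2)$. The first such change is calm, because $c_1$ is, and so it is a head. Thus $I$ contains at most $h+1$ cuts of type 3, and at most $h+2$ of type 4.

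Adding the four bounds gives

$$|D_{k+1}\cap I|\le\frac{|D_k\cap I|}{2}+\frac{3|I|}{L_k}+\frac{13}{2}\le\frac{12|I|}{L_k}+13=\frac{18|I|}{L_{k+1}}+13.\qquad∎$$

Part (c) bounds the number of changes. The cuts themselves can be dense: on a constant stream, every round is eventually a cut at every level. Their labels then compress to a single run.

### 5.2 Averaging over a compressed history

Our algorithm, SyncRestart, plays rule (1) with $C=C_K$. After round $t$, its state consists of the following items.

- **Labels.** For each $k\le K$, with $c=\lfloor t\rfloor_{C_k}$, it stores the *open label* $\Lambda(c,t)$ and the *last label* $\sigma_k(c)$.

- **Chain records.** For each $k\le K$, if the latest change $a\le t$ satisfies $t-a\le L_k$, it stores the age $t-a$. It also stores the tags of the last $H$ members of that chain up to $a$, or all of them if there are fewer. If there is no such change, the record is blank.

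- **History.** With $c=\lfloor t\rfloor_{C_K}$, it stores the ordered list of labels $\sigma_K(c')$ for $c'\in C_K\cap(c-n,c]$. Each maximal run of equal labels is stored as one label and a multiplicity.

We use fixed-width fields and set unused fields to zero, so these items determine the bit string $s_t$.

> **Algorithm 1: SyncRestart**
>
> **Require:** window length $M$ and a sum-based algorithm $g$ for horizon $M$.
>
> Start in the state of the all-zero history. For $t=1,2,\dots$:
>
> 1. Play the distribution $x_t$ given by (1). Observe and round $r_t$.
> 2. At every level $k$, add $(1,r_t)$ to the open label. If the chain record is not blank, increase its age, and erase it if the age exceeds $L_k$.
> 3. For $k=0,1,\dots,K$, stopping as soon as $t\notin C_k$:
>    - Declare $t$ calm if the chain record is blank.
>    - If the open label differs from the last label, then $t$ is a change. Append its tag to the record, keep only the last $H$ tags, and set the age to zero. Declare $t$ elected if there are $H$ tags and $\phi$ equals $1$ on them.
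>    - Replace the last label by the open label, and reset the open label to zero.
>    - If $k<K$, put $t$ in $C_{k+1}$ exactly when it is calm or elected.
> 4. If $t\in C_K$, append $\sigma_K(t)$ to the history and delete the cuts at or before $t-n$.

The history can represent many restarts, but their labels lie in a few arithmetic progressions. For Hedge, the following lemma lets us average over a whole progression at once.

**Lemma 5.5.** *Given $a,v\in\mathbb R^d$, an integer $1\le m\le M$ and $\delta\in(0,1/2)$, one can deterministically compute a vector within $\ell_1$ distance $\delta m$ of*

$$\sum_{j=0}^{m-1}\operatorname{softmax}(a+jv),$$

*using $d\operatorname{polylog}(dM/\delta)$ arithmetic operations, comparisons and exponentials.*

*Proof.* See Appendix A.2. ∎

*Proof of Theorem 5.1.* By Section 2.1, we may choose a sum-based $g$ with total regret at most $V=M\cdot R(M,d)$ at horizon $M$.

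**Size of the state.** Each of the $K+1=O(\log M)$ levels uses $O(b+\log M+H\log b)=O(b)$ bits. In the history, every run except the first begins at a change. By Lemma 5.4(c), there are at most $18n/L_K+14=O(\log M)$ runs, each using $O(b)$ bits. The total is $O(d\log^2M)$.

**Updates.** After step 2, the chain record at level $k$ is blank exactly when $[t-L_k,t)$ contains no change. If $t\in C_k$, the open label at that moment is $\sigma_k(t)$. Step 3 therefore implements the definition of $C_{k+1}$ and restores the stated labels and records.

In step 4, the age of each cut is the sum of the lengths in the later labels. Trimming deletes some whole runs and shortens at most one, whose new multiplicity is found by a division. Evaluating $\phi$ takes $O(H^2)$ applications of $\kappa$ to integers of $O(\log b)$ bits. The whole update uses only $s_{t-1}$ and $r_t$, and takes $d\operatorname{polylog}M$ time.

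**Exact forgetting.** By Lemma 5.4(a), the labels and chain record at level $k$ are determined by the rewards and cuts in $[t-9HL_k,t]$. By part (b), they are determined by the rewards in $(t-27HL_k,t]$.

Likewise, the history is determined by the rewards and the cuts of $C_K$ in $[t-n-8HL_K,t]$. It is therefore determined by the rewards in $(t-n-26HL_K,t]$.

By the choice of $n$, both ranges of rewards lie in $(t-M,t]$. No absolute time is stored, so $s_t$ is a fixed function of the last $M$ rewards.

**Output.** Let $c=\lfloor t\rfloor_{C_K}$, and let $c'$ be a cut in the history. The number of $u\in(c-n,c]$ with $\lceil u\rceil_{C_K}=c'$ is

$$\min\{c'-(c')^-,\ c'-c+n\}.$$

This is the length recorded in $\sigma_K(c')$, except possibly for the oldest cut. Also, $\Lambda(c',t)$ is the open label at level $K$ plus all labels after $c'$ in the history.

Treat the oldest cut as a separate run. Then (1) takes the form

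$$x_{t+1}=\sum_{p=1}^{P}w_p\sum_{j=0}^{m_p-1}g(\alpha_p+j\tau_p),\qquad \sum_{p=1}^Pw_pm_p=1,\qquad P=O(\log M).\tag{4}$$

Here $\tau_p$ and $m_p$ are the label and multiplicity of run $p$, and $\alpha_p=\Lambda(c',t)$ for its latest cut $c'$. These parameters and the weights $w_p\ge0$ can be computed from $s_t$ in $d\operatorname{polylog}M$ time. SyncRestart is therefore an $(M,S)$-learner.

**Regret.** Apply Lemma 3.2 to the rounded rewards, with $N=M$ and $G=\lfloor4HL_K\rfloor$. Including the rounding error, we obtain

$$\mathsf{Reg}\le\Big(1+\frac MT\Big)\frac Mn\,R(M,d)+\frac1M.$$

By (3), this implies the claimed bound.

**Fast evaluation for Hedge.** Apply Lemma 5.5 to each inner sum in (4), with $\delta=1/(2M)$. The resulting vector is within $\delta$ of $x_{t+1}$ in $\ell_1$. Replace its negative entries by zero, which does not increase the error. Then normalize, which adds at most $\delta$. The resulting distribution is still a fixed function of $s_t$, and playing it adds at most $1/M$ to the per-round regret. ∎

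**Remark 5.6.** For any $g$, an action can be sampled exactly from (4) with one evaluation of $g$. Choose $p$ with probability $w_pm_p$, choose $j$ uniformly, and sample from $g(\alpha_p+j\tau_p)$.

### 5.3 The necessity of memory

The following lower bound holds even for learners with a clock and no obligation to forget.

**Theorem 5.7.** *Consider a deterministic learner that carries $S$ bits between rounds, with update and output rules that may depend on $t$. If, for some $T$, its per-round regret is at most $\epsilon\in(0,1]$ on every instance of length $T$, then*

$$S\ge(d-1)\log(1/\epsilon)-3d.$$

In particular, if $\log d\le M^{1-\theta}$ for a fixed $\theta>0$, then regret $O(\sqrt{(\log d)/M})$ requires $S=\Omega(d\log M)$.

*Proof.* Suppose the bound fails. Let $q=\lfloor1/\epsilon\rfloor$, so that $S<(d-1)\log(q+1)-3d$. We use rewards from the grid $\{0,1/q,\dots,1\}^d$ and write $\bar r$ for the mean coordinate of $r$. We will build $d$ instances on which the learner passes through the same states.

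Suppose the state before round $t$ has been fixed, and let $x_t$ be the corresponding play. By the symmetry $r\mapsto\mathbf1-r$, at least half of the grid satisfies $\langle x_t,r\rangle\le\bar r$. Partition these vectors by the next state they produce and by $\bar r$, which has at most $dq+1$ values. Some class $A_t$ satisfies

$$|A_t|\ge\frac{(q+1)^d}{2(dq+1)2^S}\ge\frac{2^{3d}}{2d}\ge2^{2d}.$$

Fix the next state to be that of this class. Let $\mu_t$ be its common mean, and let $h_t$ be its coordinatewise maximum.

For $r\in A_t$, the vector $q(h_t-r)$ has nonnegative integer entries with sum $m_t=qd(\bar h_t-\mu_t)$. Hence

$$|A_t|\le\binom{m_t+d-1}{d-1}\le2^{m_t+d-1}.$$

It follows that $m_t>d$, and so $\bar h_t-\mu_t>1/q\ge\epsilon$.

For each action $i$, form an instance by choosing $r_t\in A_t$ with $r_{t,i}=h_{t,i}$ in every round. On this instance, the learner follows the fixed states and earns at most $\mu_t$ in round $t$. Its per-round regret is thus at least $\frac1T\sum_t(h_{t,i}-\mu_t)$. The average of these bounds over $i$ exceeds $\epsilon$, a contradiction. ∎

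## 6 Conclusion and Future Work

Stationary bounded-recall learning needs only polylogarithmic dependence on $M$ in memory and time. For two actions and for many actions, polylogarithmic memory also suffices for the optimal leading constant. Three questions remain open.

- What is the leading constant of $\rho(M,d)$ for fixed $d\ge3$? Theorem 3.1 and Lemma 3.2 bound it, but we have not determined it.
- Is the optimal memory $d\log M$, $d\log^2M$, or something in between?
- Can learners that are not sum-based, such as the usual swap regret algorithms, be compressed in the same way?

## A Omitted Proofs

### A.1 Cover's algorithm

We include this classical argument for completeness. Let $y_t=r_{t,1}-r_{t,2}$, let $Y_t=\sum_{s\le t}y_s$, and let $U_m(y)=\mathbb E|y+B_m|$. In round $t\le N$, play $x_t=\big(\frac{1+a_t}{2},\frac{1-a_t}{2}\big)$, where

$$a_t=\tfrac12\big(U_{N-t}(Y_{t-1}+1)-U_{N-t}(Y_{t-1}-1)\big).$$

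This rule is sum-based, and $|a_t|\le1$ because $U_m$ is $1$-Lipschitz. Since $|y_t|\le1$, convexity gives

$$U_{N-t}(Y_t)\le U_{N-t+1}(Y_{t-1})+a_ty_t.$$

Telescoping yields $|Y_N|-\sum_ta_ty_t\le\mathbb E|B_N|$. The left side is twice the total regret.

To evaluate the right side, write $B_N=B_M+\xi$ with $N=M+1$. By exchangeability,

$$\mathbb E|B_N|=N\,\mathbb E[\xi\operatorname{sgn}(B_M+\xi)]=N\Big(\Pr[B_M=0]+\tfrac12\Pr[|B_M|=1]\Big)=N2^{-M}\binom{M}{\lfloor M/2\rfloor}.$$

### A.2 Proof of Lemma 5.5

We split the sum into ranges on which the non-negligible coordinates have nearly equal slopes. On each range, softmax is close to a polynomial of low degree.

**Relevant coordinates.** Let $\lambda=\ln(4d/\delta)$, let $\ell_i(z)=a_i+zv_i$, and let $E(z)=\max_i\ell_i(z)$. By convexity,

$$I_i=\{z\in\mathbb R:\ E(z)-\ell_i(z)\le\lambda\}$$

is a real interval, possibly empty or unbounded. We can find all these intervals in $O(d\log d)$ operations by computing the upper envelope $E$ and using binary search on its pieces.

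For a range $J=\{p,\dots,p+w-1\}$, let $\bar J$ be its real convex hull. Define $A(J)=\{i:I_i\cap\bar J\ne\emptyset\}$. This set is never empty.

**Subdivision.** Partition $\{0,\dots,m-1\}$ into $O(\log M)$ ranges whose sizes are powers of two. Repeatedly halve any range $J$ of size $w>1$ for which

$$\max_{i\in A(J)}v_i-\min_{i\in A(J)}v_i>\frac1{4w}.$$

The sets $A(\cdot)$ of the two halves are found by scanning $A(J)$.

Suppose $J$ is halved and $i\in A(J)$. Some $k\in A(J)$ has $|v_k-v_i|>1/(8w)$, and some $z\in\bar J$ has $\ell_k(z)\ge E(z)-\lambda\ge\ell_i(z)-\lambda$. Move from $z$ a distance $16\lambda w$ in the direction in which $\ell_k-\ell_i$ increases. At the new point $\ell_k-\ell_i>\lambda$, so that point lies outside $I_i$. Since $I_i$ meets $\bar J$, an endpoint of $I_i$ lies within $16\lambda w$ of $\bar J$.

Ranges of equal size are disjoint. For each $i$ and $w$, there are therefore $O(\lambda)$ halved ranges of size $w$ with $i\in A(J)$. Summing over all ranges created gives

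$$\sum_J|A(J)|=O(d\lambda\log M).\tag{5}$$

**Approximation on a final range.** At every $j\in J$, the coordinates outside $A(J)$ have total softmax mass at most $de^{-\lambda}$. Restricting softmax to $A(J)$ thus changes it by at most $2de^{-\lambda}=\delta/2$ in $\ell_1$. If $w=1$, evaluate the restricted softmax directly.

Otherwise, let $\pi$ be the restricted softmax at $p$, and let $\theta_i=w(v_i-\min_{k\in A(J)}v_k)\in[0,1/4]$. The restricted softmax at $p+w\zeta$ has coordinates

$$F_i(\zeta)=\frac{\pi_ie^{\zeta\theta_i}}{\sum_{k\in A(J)}\pi_ke^{\zeta\theta_k}}.$$

For complex $|\zeta|\le2$, the denominator is within $e^{1/2}-1<2/3$ of $1$. Hence $F$ is analytic on this disk, with $\|F\|_1\le3e^{1/2}<5$. By Cauchy's estimate, its $k$th Taylor coefficient has $\ell_1$ norm at most $5\cdot2^{-k}$. Truncating at degree $q=\lceil\log(10/\delta)\rceil$ therefore gives error at most $\delta/2$ for $\zeta\in[0,1]$.

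Power-series division computes the coefficients in $O(|A(J)|q^2)$ operations. To sum the polynomial over $\zeta=0,1/w,\dots,(w-1)/w$, we need the power sums $\sum_{j=0}^{w-1}j^k$ for $k\le q$. They follow in $O(q^2)$ operations from the identities

$$w^{k+1}=\sum_{l=0}^k\binom{k+1}{l}\sum_{j=0}^{w-1}j^l.$$

Each of the $m$ terms is approximated within $\delta$. By (5), the total work is $O(d\lambda q^2\log M)$. ∎
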